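# INFERRING REGULAR LANGUAGES FROM COMPLETE SAMPLES TAKES ESSENTIALLY QUADRATIC TIME UNDER THE ORTHOGONAL VECTORS CONJECTURE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Oncina and García recover the canonical automaton of a regular language from any *complete* sample in time $O(p^3n)$, where $p$ and $n$ are the sizes of the positive and negative data. We show that, over a fixed alphabet, time $O(p+n+\min(p,n)^2)$ suffices. Our main result is that no algorithm with this guarantee runs in time $O((p+n)^{2-\varepsilon})$ for any $\varepsilon>0$, unless the randomized Orthogonal Vectors conjecture, and with it the randomized Strong Exponential Time Hypothesis, is false. This holds over two letters, and even if only one word has to be classified. Conversely, if the conjecture is false, a randomized algorithm with such a running time exists.

## 1. Introduction

Regular languages can be identified in the limit from positive and negative data [1], although finding a smallest deterministic finite automaton (DFA) consistent with the data is NP-hard [2]. Efficient methods avoid this difficulty by promising the right answer only on samples that are rich enough. Oncina and García [3] gave the standard condition. A sample is *complete* if it exercises every transition of the target, and distinguishes the first word reaching each state from the inequivalent one-letter extensions of such words. Their algorithm succeeds on every complete sample in time $O(p^3n)$. The version now called RPNI is usually quoted with the bound $O((p+n)p^2)$, and it has an incremental form [4,5].

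How much time does this guarantee require? The known hardness results, such as [2,6,7], concern samples that need not be complete. Lower bounds for active learning [8] count queries, whereas here all the evidence is already in the input. A lower bound for computing the output of RPNI would not answer the question either, since another algorithm may behave quite differently on incomplete samples. We know of no earlier superlinear lower bound for the problem.

In this paper we show that the right exponent is 2 if and only if the randomized Orthogonal Vectors conjecture holds. Section 3 gives a quadratic algorithm. It compares prefixes as Gold [2] compares the rows of his table, and our contribution there is only the implementation and its analysis. Section 4 contains the main result, a conditional lower bound for every algorithm. It holds even for a stronger form of completeness, which covers the rejecting sink and labels every word of the nucleus. Section 5 proves the converse, with techniques from [10,11].

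The obstacle to a lower bound is that a complete sample displays every state and transition of its target. A reduction must write such a sample without knowing the target. We construct a sample with many dormant candidate states. A hidden pair of orthogonal vectors makes two prefixes equivalent, and this changes which words are the first to reach their states. Exactly one candidate then becomes a state, and the transitions that were left ambiguous all lead to it.

Two limitations should be noted. The lower bound concerns algorithms that must succeed on all complete samples, or on all those of the stronger form. It does not apply to a learner allowed to wait for more data, which can gain time by waiting [13]. Also, on incomplete samples our quadratic algorithm, like Gold's, may return the prefix tree where RPNI would generalize.

## 2. Basic Concepts And Notation

The alphabet $\Sigma$ is fixed and $\lambda$ is the empty word. The order $<$ compares words first by length and then lexicographically. The set of prefixes of a language $L$ is $Pr(L)$, and $T_L(u)=\{w \mid uw\in L\}$ is the set of tails of $u$. We write $u\sim v$, and call the words *equivalent*, if $T_L(u)=T_L(v)$. A word is *dead* if it has no tails and *live* otherwise. The canonical automaton $A(L)$ has one state for each class of live words. Targets are nonempty regular languages.

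A *sample* $S=(S_+,S_-)$ is a pair of disjoint finite sets of words. It is a sample of $L$ if $S_+\subseteq L$ and $S_-\cap L=\emptyset$. We put

$$p=\sum_{x\in S_+}(|x|+1),\qquad n=\sum_{x\in S_-}(|x|+1),\qquad M=p+n.$$

The prefix tree acceptor of $S_+$ is $PT(S_+)$. Following [14], we call $u$ and $v$ *apart* if, for some $w$, one of $uw,vw$ is in $S_+$ and the other is in $S_-$. Otherwise they are *compatible*. In a sample of $L$, equivalent words are compatible. If $ux$ and $vx$ are apart, so are $u$ and $v$.

The set $Sp(L)$ of *short prefixes* consists of the least word of each live class. It is closed under prefixes. The *nucleus* is $N(L)=\{\lambda\}\cup(Sp(L)\Sigma\cap Pr(L))$.

**Definition 2.1** (Oncina and García [3])

A sample of $L$ is *complete* for $L$ if:

1. $N(L)\subseteq Pr(S_+)$ and $N(L)\cap L\subseteq S_+$;
2. any inequivalent $u\in Sp(L)$ and $v\in N(L)$ are apart.

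Let $Sp^\circ(L)$ be $Sp(L)$ together with the least dead word, if there is one. Let $N^\circ(L)=\{\lambda\}\cup Sp^\circ(L)\Sigma$.

**Definition 2.2**

A complete sample is *totally complete* if $N^\circ(L)\subseteq S_+\cup S_-$ and any inequivalent $u\in Sp^\circ(L)$ and $v\in N^\circ(L)$ are apart.

An *identifier* is an algorithm that returns a consistent DFA on every sample, and returns $A(L)$ if the sample is complete for $L$. Every identifier identifies the targets in the limit, since every presentation eventually contains a complete sample.

A *predictor* receives a word $x$ and a sample over $\{0,1\}$ that is totally complete for some $L$, and decides whether $x\in L$. Nothing is required of it on other inputs. An identifier gives a predictor.

Time is measured on a RAM with words of logarithmic size. Randomized algorithms must be correct with probability at least $2/3$.

In the *Orthogonal Vectors* problem (OV) we are given $a_1,\dots,a_m,b_1,\dots,b_m\in\{0,1\}^d$ and must decide whether $a_i\cdot b_j=0$, over the integers, for some $i,j$. We use the following conjecture in its randomized, moderate-dimension form (see [10]).

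**OV conjecture.** There are no constants $\varepsilon>0$ and $c$ for which a randomized algorithm solves OV in time $O(m^{2-\varepsilon}d^c)$.

By the reduction of Williams [9], it follows from the randomized Strong Exponential Time Hypothesis. That hypothesis states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $\nu$ variables has no randomized algorithm of time $O(2^{(1-\varepsilon)\nu})$.

## 3. Inference Algorithm

### 3.1 The Algorithm

If $S_+$ is empty, return an automaton for the empty language. Otherwise start with the set of *kept* words $K=\{\lambda\}$ and go through the nonempty words $v=ua$ of $Pr(S_+)$ in increasing order, where $a\in\Sigma$. Skip $v$ if $u\notin K$. If $u\in K$, *examine* $v$:

- if $v$ is apart from all the words of $K$, add it to $K$ and put $\delta(u,a)=v$;
- otherwise let $\delta(u,a)$ be any word of $K$ compatible with $v$.

Return $(K,\Sigma,\delta,\lambda,K\cap S_+)$ if it is consistent with $S$, and $PT(S_+)$ if it is not.

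### 3.2 Example

Let $S_+=\{1,01,11,101\}$ and $S_-=\{\lambda,0,10\}$. The word $0$ is compatible with $\lambda$, so $\delta(\lambda,0)=\lambda$. The word $1$ is apart from $\lambda$ and is kept. The only kept word compatible with $10$ is $\lambda$, and the only one compatible with $11$ is $1$. The words $01$ and $101$ are skipped. The result accepts the words that end in $1$.

### 3.3 Correctness And Complexity

**Theorem 3.1**

Over a fixed alphabet, the algorithm is an identifier and can be run in deterministic time $O(p+n+\min(p,n)^2)$.

**Proof:**

The output is always consistent. Suppose $S$ is complete for $L$. We show by induction that, when $v$ is reached, $K$ consists of the short prefixes smaller than $v$. By condition 1, $v$ is then examined exactly when $v\in N(L)$. If $v\in Sp(L)$, it is kept by condition 2. Otherwise the short prefix equivalent to $v$ is already in $K$, and it is the only word of $K$ compatible with $v$. Thus the states and transitions are those of $A(L)$. Condition 1 gives the final states.

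For the running time, put $\mu=\min(p,n)+1$ and let $r$ be the final size of $K$. Kept words are prefixes of positive words, so $r\le p$. They are pairwise apart, so all but at most one are prefixes of negative words. Hence $r\le\mu$.

Let $S_1$ be the part of the sample of smaller size and $S_2$ the other part. The set $W$ of suffixes of words of $S_1$ has fewer than $\mu$ elements. Define

$$E_k(u)=\{w\in W\mid uw\in S_k\}\qquad(k=1,2).$$

A tree of the sample words and a tree of their reversals give integer names to all prefixes and suffixes. With these names, all the lists $E_k(u)$ are built in time $O(M)$. Note that $\sum_u|E_1(u)|<\mu$.

Two words $u,v$ are apart exactly when $E_1(u)$ meets $E_2(v)$ or $E_1(v)$ meets $E_2(u)$. For $\lambda$ and each of the at most $|\Sigma|r$ examined words, we store $E_2$ as an array indexed by $W$. This costs $O(r\mu)$. A comparison then costs $O(1+|E_1(u)|+|E_1(v)|)$. Summing over kept $u$ and examined $v$ gives $O(r^2+r\mu)$. The final test is linear, so the total is $O(M+r\mu)\subseteq O(M+\mu^2)$. ❑

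In particular, a sample is complete for at most one language.

## 4. The Lower Bound

Fix an instance of OV, and let $t=\lceil\log_2(4m+1)\rceil$. By adding zero coordinates we may assume $d\ge t+2$. We identify the integers below $2^d$ with their binary expansions, and write $z[\ell]$ for coordinate $\ell$ of $z$.

We first build a sample from the vectors alone. We then show that, if there is exactly one orthogonal pair, the sample is totally complete for a language that reveals the pair.

### 4.1 Preliminary Definitions

**Nodes.** The alphabet is $\{0,1\}$. Put $\alpha=0$ and $\beta=10$. A *node* is a word of $\{\alpha,\beta\}^*$, and its *children* are $x\alpha$ and $x\beta$. Since $\{\alpha,\beta\}$ is a prefix code, the nodes form a binary tree. A word $x1^c$, with $x$ a node, determines both $x$ and the *offset* $c$.

**Roots and trunk.** For $0\le k<2^t$, obtain $ad(k)$ from the $t$-bit expansion of $k$ by writing $\alpha\beta$ for each 0 and $\beta\alpha$ for each 1. These nodes have length $3t$ and increase with $k$. For $1\le i,j\le m$, the *roots* are

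$$o=ad(0),\quad r_j=ad(j),\quad u_i=ad(m+i),\quad v_j=ad(2m+j),\quad y_j=ad(3m+j)\,\alpha .$$

No root is a prefix of another. Their proper ancestors are the *trunk nodes*. There are fewer than $2^{t+2}$ of these, and we give them distinct numbers $\#x<2^d$. For all $i,j$,

$$u_i<v_j,\qquad v_j\alpha<y_j<u_i\alpha\alpha. \tag{1}$$

**Records.** There are five *kinds*, identified with numbers: trunk $=1$, head $=2$, link $=3$, name $=4$ and vec $=5$. Put $D=d+6$. The *record* of kind $\kappa$ and content $z\in\{0,1\}^d$ is

$$rec(\kappa,z)=\{1^\kappa,1^D\}\cup\{1^{5+\ell}\mid z[\ell]=1\}.$$

For languages $X,X'$ we write

$$\langle\kappa,z;X,X'\rangle=rec(\kappa,z)\cup\alpha X\cup\beta X'.$$

A node with this set of tails is said to *have record* $(\kappa,z)$. Its children have the sets of tails $X$ and $X'$.

### 4.2 The Sample

A *description* of a node $x$ labels some of the words $x1^k$. Every description makes $x1^D$ positive, and makes $x$ and all $x1^k$ with $D<k\le2D$ negative. There are three types, which add the following labels.

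- *Full $(\kappa,z)$.* Every $x1^k$ with $0<k<D$ is labelled, positively exactly when $1^k\in rec(\kappa,z)$.
- *Blurred.* The words $x1$, $x1^2$ and $x1^5$ are negative. This is correct for every record of kind link or name.
- *Test $b$.* The word $x1^5$ is positive, and $x1^{5+\ell}$ is negative whenever $b[\ell]=1$. This is correct for every record $(\text{vec},z)$ with $z\cdot b=0$.

A *pattern* placed at $x$ describes several nodes:

- $\rho_j$: the nodes $x,x\alpha,x\beta$ are full $(\text{name},j)$.
- $\eta$: the nodes $x,x\beta,x\beta\beta$ are full $(\text{link},0)$.
- $\gamma_j$: the nodes $x,x\beta,x\beta\beta$ are blurred, and $x\alpha$ is full $(\text{name},j)$.

The sample $S$ contains the following labels, for all $i$ and $j$.

| Nodes | Description or pattern |
|---|---|
| each trunk node $x$ | full $(\text{trunk},\#x)$ |
| $o$ | full $(\text{vec},0)$ |
| $u_i,\ v_j$ | full $(\text{head},0)$ |
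| $u_i\alpha,\ u_i\alpha\beta,\ v_j\alpha,\ v_j\alpha\beta,\ y_j,\ y_j\beta$ | full $(\text{link},0)$ |
| $u_i\alpha\beta\beta$ | full $(\text{vec},a_i)$ |
| $v_j\alpha\beta\beta$ | test $b_j$ |
| $u_i\alpha\alpha,\ u_i\alpha\beta\alpha$ | $\eta$ |
| $v_j\alpha\alpha,\ v_j\alpha\beta\alpha$ | $\gamma_j$ |
| $r_j,\ y_j\alpha,\ y_j\beta\alpha$ | $\rho_j$ |

It remains to add evidence for the sink. Let $\hat I$ consist of the trunk nodes and all the nodes

$$o,\quad r_j,\quad u_i,\ u_i\alpha,\ u_i\alpha\beta,\ u_i\alpha\beta\beta,\quad v_j,\ v_j\alpha,\ v_j\alpha\beta,\quad y_j .$$

The *exits* of $x\in\hat I$ are $x1^{D+1}$ and those words $x1^c0$, $0\le c\le D$, that are not described nodes. For every exit $e$ and $0\le k\le D$, we put $e1^k$, $e01^k$ and $e1^{k+1}$ in $S_-$.

There are $O(m)$ described nodes, and each contributes $O(d^2)$ words of length $O(d)$. Hence $M=O(md^3)$, and $S$ is built within the same time bound.

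### 4.3 The Hidden Language

Throughout this subsection, suppose that $(i^*,j^*)$ is the only pair of indices with $a_{i^*}\cdot b_{j^*}=0$. Write $y^*=y_{j^*}$. Define the regular languages

$$R_j=\{\alpha,\beta\}^*\,rec(\text{name},j),\qquad Y_j=\beta^*\big(rec(\text{link},0)\cup\alpha R_j\big).$$

They satisfy $R_j=\langle\text{name},j;R_j,R_j\rangle$ and $Y_j=\langle\text{link},0;R_j,Y_j\rangle$. Put also

$$\begin{aligned}
Z(z)&=\langle\text{vec},z;\emptyset,\emptyset\rangle, & G_2(X,z)&=\langle\text{link},0;X,Z(z)\rangle,\\
G_1(X,z)&=\langle\text{link},0;X,G_2(X,z)\rangle, & G_0(X,z)&=\langle\text{head},0;G_1(X,z),\emptyset\rangle.
\end{aligned}$$

We attach a language $L_x$ to each root $x$.

| Root $x$ | $L_x$ |
|---|---|
| $o$ | $Z(0)$ |
| $r_j$ | $R_j$ |
| $u_i$ | $G_0(Y_{j^*},a_i)$ |
| $v_j$, $j\ne j^*$ | $G_0(R_j,0)$ |
| $v_{j^*}$ | $G_0(Y_{j^*},a_{i^*})$ |
| $y_j$, $j\ne j^*$ | $G_1(R_j,0)$ |
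| $y^*$ | $Y_{j^*}$ |

The target is

$$L=\bigcup_{x\text{ trunk node}}x\,rec(\text{trunk},\#x)\ \cup\bigcup_{x\text{ root}}xL_x .$$

Each root $x$ has $T_L(x)=L_x$, and every live node has a record.

The nodes $y_j$ are the dormant candidates of the introduction. For $j\ne j^*$, the node $y_j$ is equivalent to the smaller word $v_j\alpha$. But $v_{j^*}\sim u_{i^*}$, so $v_{j^*}\alpha$ lies outside the nucleus and need not be apart from $y^*$. This lets $y^*$ be a state of its own, and the nodes carrying $\eta$ all lead to it.

**Lemma 4.1**

$S$ is a sample of $L$.

**Proof:**

The pattern $\rho_j$ is correct at a node with tails $R_j$. The pattern $\eta$ is correct at a node with tails $Y_k$, for any $k$. The pattern $\gamma_j$ is correct both for $R_j$ and for $Y_j$.

It follows that the descriptions at and below $u_i$ are correct for $G_0(Y_{j^*},a_i)$. Those at and below $v_j$ are correct for $G_0(X,z)$ whenever $X\in\{R_j,Y_j\}$ and $z\cdot b_j=0$. This covers both $j\ne j^*$ and $j=j^*$. Those at and below $y_j$ are correct for both $G_1(R_j,0)$ and $Y_j$. The trunk, $o$ and the $r_j$ are immediate.

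For a node $x$, the words $x1^{D+1}$ and $x1^c0$ with $c\ge2$ are dead. By the two tables, every live child of a node of $\hat I$ is described. Hence all exits are dead, and the remaining negative labels are correct. ❑

Let $I$ be obtained from $\hat I$ by removing $v_{j^*}$, $v_{j^*}\alpha$, $v_{j^*}\alpha\beta$ and the $y_j$ with $j\ne j^*$. Let $B$ be the set of live children of nodes of $I$ that are not themselves in $I$. Every node of $I$ has a full description, and every node of $B$ is described.

**Lemma 4.2**

Every word of $Sp(L)$ has the form $x1^c$ with $x\in I$ and $0\le c\le D$. Every word of $N(L)$ has this form or belongs to $B$. Every dead word of $N^\circ(L)$ is $e$, $e0$ or $e1$ for an exit $e$.

**Proof:**

The following table lists all the nodes of $B$, each with an equivalent word. That word is smaller, by its length or by (1).

| Nodes of $B$ | Smaller equivalent word |
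|---|---|
| $r_j\alpha,\ r_j\beta$ | $r_j$ |
| $u_i\alpha\alpha,\ u_i\alpha\beta\alpha,\ y^*\beta$ | $y^*$ |
| $y^*\alpha$ | $r_{j^*}$ |
| $v_{j^*}$ | $u_{i^*}$ |
| $v_j\alpha\alpha,\ v_j\alpha\beta\alpha$, $j\ne j^*$ | $r_j$ |
| $v_j\alpha\beta\beta$, $j\ne j^*$ | $o$ |
| $y_j$, $j\ne j^*$ | $v_j\alpha$ |

So $B$ contains no short prefix. A live one-letter extension of $x1^c$, with $x\in I$, is either $x1^{c+1}$ with $c<D$ or a node of $I\cup B$. Since $\lambda\in I$ and $Sp(L)$ is closed under prefixes, the first two statements follow by induction on the length.

A dead one-letter extension of such a word $x1^c$ is an exit. The least dead word extends a short prefix by one letter, so it is an exit too. This gives the third statement. ❑

**Lemma 4.3**

Any $x\in I$ and $x'\in I\cup B$ are equivalent or apart.

**Proof:**

We use three observations.

*Vectors.* If $(i,j)\ne(i^*,j^*)$, some $\ell$ has $a_i[\ell]=b_j[\ell]=1$. The tail $1^{5+\ell}$ then shows that

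$$u_i\alpha\beta\beta\ \text{ and }\ v_j\alpha\beta\beta\ \text{ are apart.} \tag{2}$$

*Heights.* A node $w$ has *height* 1 if $w\beta1^5\in S_+$. It has height 2 if $w\beta1^5\in S_-$ and $w\beta\beta1^5\in S_+$, and height $\infty$ if both words are in $S_-$. Nodes of different heights are apart.

Call $u_i\alpha,u_i\alpha\beta$ the *$u$-links*, and call $v_j\alpha,v_j\alpha\beta$ with $j\ne j^*$ the *$v$-links*. In each pair the first has height 2 and the second height 1. A node at which $\eta$ or $\gamma_j$ is placed has height $\infty$.

*Tags.* A node $w$ has *tag* $j$ if $w\alpha\alpha$ is full $(\text{name},j)$. Nodes with different tags are apart. The nodes $v_j\alpha$, $v_j\alpha\beta$, $y_j$ and $y_j\beta$ have tag $j$, for every $j$.

We now distinguish five cases. In the first two, the description of $x'$ is not full.

1) Suppose $x'=v_j\alpha\beta\beta$ with $j\ne j^*$. If $x$ is not of kind vec, the tail $1^5$ separates them. Otherwise either $x=o\sim x'$, or $x=u_i\alpha\beta\beta$ and (2) applies.

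2) Suppose $\gamma_j$ is placed at $x'$, with $j\ne j^*$. If $x$ has kind $\kappa\in\{\text{trunk},\text{head},\text{vec}\}$, the tail $1^\kappa$ separates them. If $x$ is a $u$-link or a $v$-link, the heights differ. If $x=r_j$, they are equivalent. There remain $x=r_k$ with $k\ne j$, and $x=y^*$. For these, $x\alpha$ and $x'\alpha$ have different full descriptions.

From now on both descriptions are full. If they differ, the nodes are apart, so we assume that they are equal.

3) Suppose the kind is trunk, name or vec. In $L$, a record of one of these kinds determines the set of tails. Hence $x\sim x'$.

4) Suppose the kind is head. The nodes $u_i,u_k$ are equivalent if $a_i=a_k$, and otherwise are apart through $\alpha\beta\beta$. Distinct nodes $v_j,v_k$ are apart because $v_j\alpha$ and $v_k\alpha$ have different tags. The nodes $u_i,v_j$ are apart by (2), except for $u_{i^*},v_{j^*}$, which are equivalent.

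5) Suppose the kind is link. The nodes of $I$ of this kind are the $u$-links, the $v$-links and $y^*$. Those of $B$ are $y^*\beta$, the $y_j$ with $j\ne j^*$, and the nodes at which $\eta$ is placed. The possible pairs are as follows.

- *Both are $u$-links or $v$-links.* We may assume equal heights. Two $u$-links are equivalent if their vectors agree, and otherwise are apart through $\beta$ or $\beta\beta$. Two distinct $v$-links have different tags. A $u$-link and a $v$-link are apart by (2).
- *One is a $u$-link or a $v$-link, and $\eta$ is placed at the other.* The heights differ.
- *One is a $u$-link, and the other is some $y_k$ or $y^*\beta$.* Their $\alpha$-children have full descriptions of kinds link and name, so they are apart.
- *One is a $v$-link of index $j$, and the other is some $y_k$ or $y^*\beta$.* The tags differ unless the other node is $y_j$. In that case $v_j\alpha\sim y_j$, while $v_j\alpha\beta$ and $y_j$ are separated by $\beta1^5$.
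- *Neither is a $u$-link or a $v$-link.* Then $x=y^*$. If $x'=y_j$ with $j\ne j^*$, the tags differ. Every other possible $x'$ is equivalent to $y^*$. ❑

**Theorem 4.1**

If $(i^*,j^*)$ is the only orthogonal pair, then $S$ is totally complete for $L$. Moreover, for $1\le\ell\le d$,

$$u_1\alpha\alpha\alpha\,1^{5+\ell}\in L\iff j^*[\ell]=1. \tag{3}$$

**Proof:**

By Lemma 4.1, $S$ is a sample of $L$. By Lemma 4.2, every word of $N^\circ(L)$ is labelled, and every live one is a prefix of a positive word $x1^D$. It remains to show that inequivalent $w\in Sp^\circ(L)$ and $w'\in N^\circ(L)$ are apart.

Suppose one of them is dead. The other is live, with some offset $c$. The tail $1^{D-c}$ is positive after the live word, and negative after the dead one by the labels added at the exits.

Otherwise $w=x1^c$ and $w'=x'1^{c'}$, with $x\in I$, $x'\in I\cup B$ and $c,c'\le D$. If $c'>0$, then also $x'\in I$. There are four cases.

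1) $c\ne c'$. Append $1^{D-\min(c,c')}$ to both words. One reaches offset $D$ and is positive. The other reaches an offset in $(D,2D]$ and is negative.

2) $c=c'=0$. This is Lemma 4.3.

3) $c=c'\ge2$. All tails of $w$ and $w'$ have the form $1^k$ with $k\le D-c$. The full descriptions of $x$ and $x'$ label all these continuations, so the words are apart.

4) $c=c'=1$. No record contains $\lambda$, so $w$ and $w'$ are apart if the records of $x$ and $x'$ differ. Suppose both records are $(\kappa,z)$. We have

$$T_L(x1)=\{1^k\mid 1^{k+1}\in rec(\kappa,z)\}\cup 0\,T_L(x\beta),$$

and likewise for $x'$. Hence $x\beta\not\sim x'\beta$. This forces $\kappa=\text{link}$, since for the other kinds the record determines the tails of the $\beta$-child. So $x\beta=w0$ and $x'\beta=w'0$ lie in $I\cup B$, and it suffices to show that they are apart.

If one of them is in $I$, Lemma 4.3 applies. Otherwise each is $y^*\beta$ or some $v_j\alpha\beta\beta$ with $j\ne j^*$. The latter nodes are all equivalent, so there is one of each form, and the tail $1^5$ separates them.

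Thus $S$ is totally complete. Finally, $T_L(u_1\alpha\alpha)=Y_{j^*}$, so $T_L(u_1\alpha\alpha\alpha)=R_{j^*}$. This gives (3). ❑

### 4.4 The Time Bound

**Theorem 4.2**

If the OV conjecture holds, then for no $\varepsilon>0$ is there a randomized predictor of time $O((M+|x|)^{2-\varepsilon})$. In particular, there is no randomized identifier over two letters of time $O((p+n)^{2-\varepsilon})$.

**Proof:**

Suppose such a predictor exists, with $\varepsilon<1$, and take an arbitrary instance of OV. If it contains a zero vector, the answer is yes. Otherwise we can *discard* a vector by replacing it with the all-ones vector, which belongs to no orthogonal pair.

We isolate one pair by sampling, in the spirit of [12]. Let $H=\lceil\log_2m\rceil+1$ and choose $e,f$ independently and uniformly in $\{1,\dots,H\}$. Retain each $a_i$ with probability $2^{-e}$ and each $b_j$ with probability $2^{-f}$, independently, and discard the rest.

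For any $1\le k\le m$, one of the available probabilities $q$ satisfies $1/4<kq\le1/2$. With this probability, a set of size $k$ keeps exactly one element with probability

$$kq(1-q)^{k-1}\ge kq(1-kq)\ge 3/16.$$

Apply this first to the set of indices $i$ that occur in an orthogonal pair, and then to the partners of the surviving index. If the instance has an orthogonal pair, exactly one remains with probability at least $(3/(16H))^2$.

Now add zero coordinates if necessary and build $S$. Run the predictor on the $d$ words in (3), taking for each the majority of $O(\log d)$ runs. Stop any run that exceeds the time bound and count its answer as no. Read the answers as an integer $j$. Answer yes if $1\le j\le m$ and a direct check finds some $a_i$ orthogonal to $b_j$.

A yes answer is always right. If exactly one pair remained, Theorem 4.1 shows that we obtain $j=j^*$ with probability at least $2/3$. So $O(H^2)$ independent trials solve OV. Since $M=O(md^3)$ and only $O(\log m)$ coordinates were added, the total time is $O(m^{2-\varepsilon/2}d^{8})$. This contradicts the conjecture. ❑

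**Corollary 4.1**

Assume the OV conjecture, let $\varepsilon>0$ and let $\Sigma=\{0,1\}$.

(a) No incremental learner that holds $A(L)$ whenever the data read so far are complete for $L$ has amortized update time $O(M^{1-\varepsilon})$ per symbol.

(b) A smallest consistent DFA with a total transition function cannot be found in time $O(M^{2-\varepsilon})$, even if the sample is promised to be totally complete.

**Proof:**

For (a), giving the learner the whole sample would produce a predictor that contradicts Theorem 4.2.

For (b), the words of $Sp^\circ(L)$ are pairwise apart, so they reach distinct states in any consistent DFA. The minimal total DFA of $L$ is consistent and has $|Sp^\circ(L)|$ states. A smallest consistent DFA therefore has no other states. Each word of $N^\circ(L)$ is compatible with only one word of $Sp^\circ(L)$, which fixes the transitions, and the labels fix the final states. So this DFA accepts $L$, and Theorem 4.2 applies. ❑

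## 5. Equivalence With Orthogonal Vectors

We now show that Theorem 4.2 cannot be obtained from a weaker assumption. Treating large sets separately and hashing the small ones follows [10]. Finding partners by repeated detection on small blocks follows [11]. The notation $\tilde O$ hides powers of $\log M$.

**Theorem 5.1**

The following statements are equivalent.

1. The OV conjecture is false.
2. Over every fixed alphabet there is a randomized identifier of time $O(M^{2-\varepsilon})$ for some $\varepsilon>0$.
3. There is a randomized predictor of time $O((M+|x|)^{2-\varepsilon})$ for some $\varepsilon>0$.

**Proof:**

Statement 2 implies 3 directly, and 3 implies 1 by Theorem 4.2. Suppose OV can be solved in time $O(m^{2-\varepsilon}d^c)$, where $0<\varepsilon<1$ and $c\ge1$. We accelerate the algorithm of Section 3. Put

$$\theta=\frac{\varepsilon}{3(2c+3)},\qquad h=\lceil M^\theta\rceil,\qquad g=\lceil M^{1/3}\rceil .$$

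Give the suffixes $w$ of the sample words distinct numbers $\nu(w)\in\{1,\dots,M\}$, and let

$$X(u)=\{2\nu(w)\mid uw\in S_+\}\cup\{2\nu(w)+1\mid uw\in S_-\}.$$

Define $X'(u)$ in the same way with $S_+$ and $S_-$ exchanged. Then $u,v$ are compatible exactly when $X(u)\cap X'(v)=\emptyset$, and $\sum_u|X(u)|=M$.

Call $u$ *heavy* if $|X(u)|>h$, and *light* otherwise. There are at most $M/h$ heavy words, and each can be compared with all of $Pr(S_+)$ in time $O(M)$. We tabulate these comparisons in time $O(M^2/h)$. Two light words can be compared in time $O(h)$.

Next we describe a test of whether two lists $U,V$, each of at most $g$ light words, contain a compatible pair. For a prime $q$, replace $X(u)$ and $X'(v)$ by the characteristic vectors of their sets of residues modulo $q$. A pair that is apart never gives orthogonal vectors.

For a compatible pair, the product of the numbers $|\xi-\xi'|$, with $\xi\in X(u)$ and $\xi'\in X'(v)$, is a positive integer at most $(2M)^{h^2}$. One of the first $\lfloor h^2\log_2(2M)\rfloor+1$ primes does not divide it, and for that prime the vectors are orthogonal. These primes have size $\tilde O(h^2)$. We call the OV algorithm for each of them, repeating to reduce the error below $M^{-3}$ per test. One test takes time $\tilde O(g^{2-\varepsilon}h^{2c+2})$.

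Now cut $Pr(S_+)$, in increasing order, into blocks of $g$ words. Before processing a block, let $V$ be the list of its light words. For each earlier block, let $U$ be the list of its kept light words, and test $U,V$. If the test succeeds, compare all the pairs directly, record a partner for each word of $V$ that has one, and remove those words from $V$. When no test errs, each successful test removes a word, so at most $M$ tests succeed in the whole run.

Then process the block as in Section 3. To examine a word, it suffices to consult its recorded partner, the table for heavy words, and the kept light words of its own block. This finds a compatible kept word whenever there is one. The total time is

$$\tilde O\Big(\frac{M^2}{h}+\frac{M^2}{g^2}\,g^{2-\varepsilon}h^{2c+2}+Mg^2h\Big)=\tilde O(M^{2-\theta}).$$

If an error makes the run exceed this bound, we return $PT(S_+)$, so the output is always consistent. With probability $1-o(1)$ no test errs, and then the output is $A(L)$ on a complete sample by Theorem 3.1. Samples of bounded size are handled by the deterministic algorithm. ❑

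## 6. References

[1] E. M. Gold. "Language identification in the limit". *Information and Control*, 10, pp 447-474, 1967.

[2] E. M. Gold. "Complexity of automaton identification from given data". *Information and Control*, 37, pp 302-320, 1978.

[3] J. Oncina and P. García. "Inferring regular languages in polynomial updated time". In *Pattern Recognition and Image Analysis*, N. Pérez de la Blanca, A. Sanfeliu and E. Vidal (eds.), World Scientific, pp 49-61, 1992.

[4] P. Dupont. "Incremental regular inference". *Proc. ICGI*, LNAI 1147, pp 222-237, 1996.

[5] C. de la Higuera. *Grammatical Inference: Learning Automata and Grammars*. Cambridge University Press, 2010.

[6] L. Pitt and M. K. Warmuth. "The minimum consistent DFA problem cannot be approximated within any polynomial". *Journal of the ACM*, 40(1), pp 95-142, 1993.

[7] R. C. Dumitru, R. Yoshinaka and A. Shinohara. "Learning deterministic finite-state machines from the prefixes of a single string is NP-complete". arXiv:2601.12621, 2026.

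[8] L. Kruger, B. Garhewal and F. Vaandrager. "Lower bounds for active automata learning". *Proc. ICGI*, PMLR 217, 2023.

[9] R. Williams. "A new algorithm for optimal 2-constraint satisfaction and its implications". *Theoretical Computer Science*, 348, pp 357-365, 2005.

[10] J. Gao, R. Impagliazzo, A. Kolokolova and R. Williams. "Completeness for first-order properties on sparse structures with algorithmic applications". *ACM Transactions on Algorithms*, 15(2), 2019.

[11] V. Vassilevska Williams and R. Williams. "Subcubic equivalences between path, matrix, and triangle problems". *Journal of the ACM*, 65(5), 2018.

[12] L. G. Valiant and V. V. Vazirani. "NP is as easy as detecting unique solutions". *Theoretical Computer Science*, 47, pp 85-93, 1986.

[13] L. Pitt. "Inductive inference, DFAs, and computational complexity". *Analogical and Inductive Inference*, LNAI 397, pp 18-44, 1989.

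[14] F. Vaandrager, B. Garhewal, J. Rot and T. Wißmann. "A new approach for active automata learning based on apartness". *Proc. TACAS*, LNCS 13243, pp 223-243, 2022.
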